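\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}

\title{Optimal variance decay with finitely many updates\\ in the control of collective dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus control of $N$ interacting agents in $\R^d$ is considered when the state can be measured only $n$ times. The controller knows that the interaction kernel is symmetric with values in $[-a,b]$, and it knows the linearization at consensus. This is the information used by moment-driven predictive control. For $d\ge2$, $N\ge4$ and distinct, non-collinear initial states, we prove that no deterministic strategy with control energy $E$ can guarantee a variance at time $T$ below
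\[
e^{2aT}\sigma_0^2\Big(\frac{\gamma_n\varepsilon}{1+2\varepsilon}\Big)^{3^n-1},\qquad \varepsilon=\frac{(a+b)\sigma_0^2}{E},
\]
where $\sigma_0^2$ is the initial variance and $\gamma_n\to1/\sqrt3$ is explicit. If $\varepsilon\le1/10$ and $T\ge3\sigma_0^2/E$, an explicit strategy achieves the same expression with $1-4\varepsilon$ in the denominator. For the same data and every quadratic cost budget above an explicit threshold, it follows that $\log_3\log(1/\delta)+O(1)$ updates are necessary and sufficient for accuracy $\delta$, uniformly in $N$. Each update of the open-loop Riccati law, in contrast, gains at most a fixed factor in the worst case. The lower bound uses smooth, time-independent kernels, with no bound imposed on their derivatives.
\end{abstract}

\section{Introduction}
Many models of opinion formation, aggregation and alignment take the form
\begin{equation}\label{eq:model}
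\dot v_i=\frac1N\sum_{j=1}^NP(v_i,v_j)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0\in\R^d,\qquad i=1,\dots,N,
\end{equation}
where $P$ is an interaction kernel and $u$ is a control. Measuring a large population is expensive, so one would like to reach consensus with few measurements. The moment-driven predictive control (MdPC) of Albi, Herty, Kalise and Segala \cite{AHKS} is designed for this purpose; see also \cite{ABHHKS}. It applies the Riccati control of the linearized model in open loop, and it measures the state again when an upper and a lower estimate of the variance have drifted too far apart. The method uses only the symmetry of $P$, the bounds $-a\le P\le b$, and the value $\bar p$ of $P$ at consensus. In the experiments of \cite{AHKS}, a few updates already give a very small final variance. The estimates there concern prescribed control laws, however, and do not say how much could be achieved with the same information.

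Here we determine the limit for arbitrary deterministic controllers. A controller may choose its $n$ measurement times adaptively, remember every measurement, and apply any square-integrable signal in between. Let $\cV_n(E)$ be the smallest variance at time $T$ that it can guarantee with control energy $E$. For $d\ge2$, $N\ge4$ and distinct, non-collinear initial states with variance $\sigma_0^2$, we prove
\begin{equation}\label{eq:main}
\Big(\frac{\gamma_n\varepsilon}{1+2\varepsilon}\Big)^{3^n-1}
\le\frac{\cV_n(E)}{e^{2aT}\sigma_0^2}\le
\Big(\frac{\gamma_n\varepsilon}{1-4\varepsilon}\Big)^{3^n-1},
\end{equation}
where
\begin{equation}\label{eq:gamma}
\varepsilon=\frac{(a+b)\sigma_0^2}{E},\qquad
\gamma_n=\frac{1-3^{-n}}{\sqrt3}\,3^{-n/(3^n-1)}\in\Big[\frac29,\frac1{\sqrt3}\Big).
\end{equation}
The lower bound holds for all $E$ and $T$. The upper bound requires $\varepsilon\le1/10$ and $T\ge3\sigma_0^2/E$. Thus the best order of convergence per update is exactly three, and the constant $\gamma_n$ is sharp as $\varepsilon\to0$. For the quadratic cost of \cite{AHKS} and any budget above an explicit threshold, we deduce that the least number of updates for accuracy $\delta$ is $\log_3\log(1/\delta)+O(1)$. We also show that the Riccati law of MdPC($\sigma^2$) gains at most a fixed factor per update in the worst case, whatever the triggering rule and the horizon.

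The main difficulty is that the kernel is fixed. A controller can learn from its measurements, retrace its earlier path, or exchange agents so that unknown forces cancel. For two agents such a cancellation does break the lower bound. We show that, under the assumptions above, none of these devices helps: one smooth kernel can imitate an opponent who chooses new time-dependent interaction weights after every update. Since strategies may be discontinuous, the construction has to preserve all earlier measurements exactly. The kernel depends on the strategy and, as in \cite{AHKS}, no bound on its derivatives is prescribed.

Lower bounds against all feedback laws, proved by constructing an unknown nonlinearity in response to the controller, go back to Xie and Guo \cite{XG}. The closest one to our setting is due to Xue and Guo and concerns the sampling period needed to stabilize a scalar system \cite[Theorem 5.1]{Guo}. Worst-case control with finitely many correction times has been studied for linear systems with bounded disturbances \cite{KK}. Our upper bound is an instance of iterative state steering \cite{LO}. For collective dynamics with a known model, \cite[Section 3.2]{CFPT} counts the interventions needed for consensus, and \cite{KMP} proves stabilization by continuous feedback of finitely many moments. We are not aware of an earlier lower bound on the accuracy attainable in \eqref{eq:model} with $n$ measurements, nor of an earlier form of the cubic law \eqref{eq:main}.

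Section \ref{sec:setting} formulates the control problem. Section \ref{sec:step} estimates the variance between two updates when the weights depend on time. Section \ref{sec:real} replaces these weights by a fixed kernel. Section \ref{sec:opt} presents the update algorithm and proves \eqref{eq:main} and its consequences.

\section{Control of a multi-agent system with finitely many updates}\label{sec:setting}
On $\R^{N\times d}$ we use the scalar product $\langle v,w\rangle=\frac1N\sum_iv_i\cdot w_i$ and its norm $\|\cdot\|$. The mean, the centered state and the standard deviation are
\[
m(v)=\frac1N\sum_iv_i,\qquad v_i^\perp=v_i-m(v),\qquad \sigma(v)=\|v^\perp\|.
\]
We assume $\sigma_0:=\sigma(v^0)>0$.

\subsection{Kernels and weights}
Fix $a,b\ge0$ with $\mu:=a+b>0$, and fix $\bar p\in[-a,b]$. Let $\cP$ be the class of locally Lipschitz kernels such that
\begin{equation}\label{eq:A}\tag{A}
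P(v,w)=P(w,v)\in[-a,b],\qquad P(v,v)=\bar p,\qquad v,w\in\R^d .
\end{equation}
For $P\in\cP$ and $u\in L^2$, system \eqref{eq:model} has a unique solution on $[0,T]$.

Let $W$ be the space of symmetric arrays $(p_{ij})_{i\ne j}$, and let $Q\subset W$ be the open cube of arrays with entries in $(-a,b)$. A \emph{weight} is an integrable function of time with values in $W$. It is \emph{admissible} if its values lie in $\overline Q$. A weight defines the linear system
\begin{equation}\label{eq:lin}
\dot v=-L(p(t))v+u,\qquad (L(p)v)_i=\frac1N\sum_{j\ne i}p_{ij}(v_i-v_j).
\end{equation}
Every solution of \eqref{eq:model} solves \eqref{eq:lin} with the admissible weight $p_{ij}(t)=P(v_i(t),v_j(t))$.

As $p$ ranges over $W$, the matrix $L(p)$ ranges over all symmetric $N\times N$ matrices annihilating $\mathbf 1=(1,\dots,1)$. In particular,
\begin{equation}\label{eq:split}
\frac{d}{dt}m(v)=m(u),\qquad \dot v^\perp=-L(p)v^\perp+u^\perp .
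\end{equation}
Moreover $\langle L(p)v,v\rangle=\frac1{2N^2}\sum_{i\ne j}p_{ij}|v_i-v_j|^2$. Hence, on centered states,
\begin{equation}\label{eq:spec}
-a\le L(p)\le b\qquad\text{for }p\in\overline Q .
\end{equation}

\subsection{Strategies and the guaranteed variance}
Set $t_0=0$ and $y_0=v^0$. A \emph{strategy with at most $n$ updates} assigns to each list of measured states $y_0,\dots,y_{k-1}$ a time $t_k\in(t_{k-1},T]$ and a control $u\in L^2(D_k;\R^{N\times d})$ on the \emph{stage} $D_k=[t_{k-1},t_k]$. The next state is $y_k=v(t_k)$. The procedure stops when $t_k=T$, which must happen for some $k\le n$. The initial measurement thus counts as the first update. Strategies are deterministic, and no regularity is required of them. We write
\[
\sigma_k=\sigma(y_k),\qquad E_k=\int_{D_k}\|u^\perp\|^2dt,\qquad
\cV_n(E)=\inf\ \sup_{P\in\cP}\ \sigma^2(v(T)).
\]
The infimum runs over the strategies with at most $n$ updates that satisfy $\int_0^T\|u\|^2dt\le E$ for every $P\in\cP$.

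Our lower bounds need the first of the following assumptions. The second is stronger and yields translation-invariant kernels.
\begin{itemize}
\item[(H)] $d\ge2$, $N\ge4$, and the points $v_i^0$ are distinct and do not all lie on one line.
\item[(H$'$)] $d\ge3$, $N\ge5$, the differences $v_i^0-v_j^0$ with $i\ne j$ are distinct, and the points $v_i^0$ do not all lie in one plane.
\end{itemize}

\section{Variance estimates between two updates}\label{sec:step}
We first consider a single stage, shifted to $[0,h]$, with $v(0)=y$ and $\sigma=\sigma(y)>0$. For the upper estimate we steer the linear model with the midpoint kernel $(b-a)/2$ to consensus along a parabola.

\begin{lem}\label{lem:up}
Let $\mu h\le1$ and
\begin{equation}\label{eq:ctrl}
u(t)=\Big(\dot\lambda(t)+\frac{b-a}2\lambda(t)\Big)y^\perp,\qquad \lambda(t)=\Big(1-\frac th\Big)^2 .
\end{equation}
Then, for every admissible weight,
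\[
\sigma(v(h))\le e^{ah}\,\frac{\mu h}6\,\sigma,\qquad
\int_0^h\|u\|^2dt\le\Big(\frac4{3h}+\mu\Big)\sigma^2 .
\]
\end{lem}
\begin{proof}
Let $c=(b-a)/2$. The error $w=v^\perp-\lambda y^\perp$ satisfies $w(0)=0$ and
$\dot w=-L(p)w-\lambda(L(p)-c)y^\perp$.
By \eqref{eq:spec}, $\|(L(p)-c)y^\perp\|\le\mu\sigma/2$, and the propagator on centered states has norm at most $e^{ah}$. The first bound follows from $\int_0^h\lambda\,dt=h/3$ and $\lambda(h)=0$. The energy equals $\sigma^2\big(\frac4{3h}-c+\frac{c^2h}5\big)$, and $|c|\le\mu/2$.
\end{proof}

For small $h$, an energy $E_1$ therefore leaves a deviation of at most about $2\mu\sigma^3/(9E_1)$. To leading order, no control does better against time-dependent weights. The core of the proof is the computation behind an inequality of Sz.-Nagy \cite{SN}, whose extremal is the parabola above. Define
\begin{equation}\label{eq:Psi}
\Psi(s,E)=\frac{2\mu s^3}{9E+12\mu s^2},\qquad s>0,\quad E\ge0 .
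\end{equation}
The ratio $\Psi(s,E)/s$ is nondecreasing in $s$ and is at most $1/6$.

\begin{prop}\label{prop:low}
Let $h>0$, $u\in L^2$ and $E_1=\int_0^h\|u^\perp\|^2dt$. There is an admissible step weight for which
\[
\sigma(v(h))\ge e^{ah}\,\Psi(\sigma,E_1).
\]
\end{prop}
\begin{proof}
Take all entries $p_{ij}(t)$ equal to $-a+\beta(t)$, with $\beta(t)\in\{0,\mu\}$. The function $\phi(t)=e^{-at}\langle v^\perp(t),y^\perp\rangle/\sigma^2$ satisfies
\[
\dot\phi=-\beta\phi+g,\qquad \phi(0)=1,\qquad \int_0^hg^2dt\le E_1/\sigma^2,
\]
where $g=e^{-at}\langle u^\perp,y^\perp\rangle/\sigma^2$ does not depend on $\beta$. Also $\sigma(v(h))\ge e^{ah}\sigma|\phi(h)|$.

Let $\phi_0$ be the solution with $\beta\equiv0$. Let $\phi_1$ be the solution with $\beta=\mu$ until its first zero $\tau$, and $\beta=0$ afterwards. We put $\tau=h$ if there is no zero. Then
\[
\phi_0(h)-\phi_1(h)=\mu\int_0^\tau\phi_1\,dt=:2\zeta\ge0 .
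\]
Since $\phi_1(\tau)=0$ or $\tau=h$, the number $M=\max\{|\phi_0(h)|,|\phi_1(h)|\}$ satisfies $M\ge\phi_1(\tau)+\zeta$.

We must show that $M\ge\Psi(\sigma,E_1)/\sigma$, so we may assume $M<1/6$. Let $\tau'$ be the last time before $\tau$ at which $\phi_1=1$. On $[\tau',\tau]$ we have $0\le\phi_1\le1$. The Cauchy--Schwarz inequality gives
\[
1-\phi_1(\tau)^{3/2}=\frac32\int_{\tau'}^{\tau}\big(\mu\phi_1^{3/2}-\phi_1^{1/2}g\big)\,dt
\le3\zeta+\frac32\Big(\frac{2\zeta E_1}{\mu\sigma^2}\Big)^{1/2}.
\]
Therefore
\[
1-6M\le(1-3M)^2\le\frac{9E_1}{2\mu\sigma^2}\,M,
\]
which is the required inequality.
\end{proof}

\begin{remark}[Two agents]\label{rem:two}
Proposition \ref{prop:low} does not carry over to fixed kernels without further assumptions. Let $N=2$, keep the mean fixed, and apply controls parallel to $y_1-y_2$. The signed distance between the agents solves $\dot z=-f(z)+g$ with $z(0)=z_0>0$, where $g$ is the control, $f$ is odd and $|f(z)|\le\mu|z|$. With $V=z_0/h$, apply $g=-V/2$, $-V$, $V$ for times $2h$, $h$, $h$. The energy is $5\sigma^2/(2h)$, and the final distance is $-\int f(z)\,dt$.

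Let $F$ be the even primitive of $f$ with $F(0)=0$. On each leg, $\int f(z)\,dt=\big([F(z)]+\int f(z)^2dt\big)/g$. The legs end within $O(\mu hz_0)$ of $0$, $-z_0$, $0$. Their leading contributions $2F(z_0)/V$, $-F(z_0)/V$, $-F(z_0)/V$ cancel. The final deviation is thus $O((\mu h)^2\sigma)$ for all $P\in\cP$, whereas $\Psi$ has order $\mu h\sigma$. This cancellation by stretched pulses is borrowed from quantum control \cite{KLV}.
\end{remark}

\section{From time-dependent weights to a fixed kernel}\label{sec:real}
Suppose that $y_0,\dots,y_{k-1}$ have been measured and that the strategy has announced $D_k$ and $u|_{D_k}$. Let
\[
\Phi_k:L^1(D_k;W)\to\R^{N\times d}
\]
send a weight to the value at $t_k$ of the solution of \eqref{eq:lin} with $v(t_{k-1})=y_{k-1}$. By the Peano--Baker series, $\Phi_k$ is real analytic. An \emph{opponent} is a rule that answers each announcement with an admissible step weight $p_k^*$ on $D_k$ and a tolerance $\eta_k>0$.

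\begin{thm}\label{thm:real}
Assume \textup{(H)}. For every strategy with at most $n$ updates and every opponent, there is a $C^\infty$ kernel $P\in\cP$, equal to $\bar p$ near the diagonal, for which the states generated by the strategy satisfy
\begin{equation}\label{eq:imitate}
\|y_k-\Phi_k(p_k^*)\|\le\eta_k\qquad\text{at every stage.}
\end{equation}
Under \textup{(H$'$)}, the kernel can be taken of the form $P(v,w)=\psi(v-w)$.
\end{thm}

A weight can come from a kernel only if it takes the same value whenever a pair of positions is repeated. We will arrange, by general position, that pairs are repeated only within an interval on which the weight is constant. We then smooth the jumps of the weight, extend it to a kernel, and correct the resulting errors in the measurements.

\subsection{Pair curves in general position}
Let $\pi:\R^d\to\R^r$ be linear. For an ordered pair $e=(i,j)$ with $i\ne j$, define the linear map
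\[
z_e(v)=(\pi v_i,\pi v_j),\ \ r=2,\ \text{ under (H)};\qquad
z_e(v)=\pi v_i-\pi v_j,\ \ r=3,\ \text{ under (H$'$)}.
\]
We treat the two cases together. In both, $z_{(j,i)}=\iota z_{(i,j)}$, where the linear isometry $\iota$ is the exchange of the two factors or the change of sign. Along a trajectory we write $z_e(t)=z_e(v(t))$ and speak of the \emph{pair curves}.

Let $X$ be the space of $N\times r$ matrices with zero column sums, and let $x\in X$ have rows $\pi v_i^\perp$. Let $\cG$ be the open set of states $v$ for which $x$ has rank $r$ and the points $z_e(v)$ are distinct. We fix a generic $\pi$, so that $v^0\in\cG$.

Membership in $\cG$ depends only on $x$. Each condition $z_e=z_{e'}$ defines a subspace of $X$ of codimension at least two. The matrices of any fixed rank less than $r$ form a manifold of codimension at least $N-r\ge2$. The excluded matrices are therefore covered by countably many smooth images of $\R^{\dim X-2}$.

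Since $L(q)$ ranges over all symmetric operators on $\mathbf 1^\perp$, for $x$ of rank $r$ we have
\[
X_x:=\{L(q)x:q\in W\}=\{x'\in X:\ x^\top x'\text{ is symmetric}\}.
\]
The orthogonal complement of $X_x$ in $X$ is $\{x\Omega:\Omega^\top=-\Omega\}$. We claim that
\begin{equation}\label{eq:rank}
q\mapsto z_e(L(q)v)\ \text{ has rank at least }3\qquad\text{for all }v\in\cG\text{ and all }e.
\end{equation}
For $r=2$, the space $X_x$ is a hyperplane, and $x'\mapsto(x_i',x_j')$ maps $X$ onto $\R^4$. For $r=3$, the map is $q\mapsto x^\top L(q)(\mathbf e_i-\mathbf e_j)$, and $L(q)(\mathbf e_i-\mathbf e_j)$ ranges over $\mathbf 1^\perp$. This proves \eqref{eq:rank}.

Controls are only square integrable, so we need a Lipschitz form of the usual transversality argument.

\begin{lem}\label{lem:avoid}
Let $\Theta\subset\R^M$ be open and $S\subset\R^j$. Let $g:\Theta\times S\to\R^l$ be locally Lipschitz, and suppose that $\partial_\theta g$ is continuous and has rank greater than $j$ everywhere. Then $g(\theta,\cdot)$ has no zero for almost every $\theta$.
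\end{lem}
\begin{proof}
Near a zero, split $\theta=(\theta',\theta'')$ so that $\theta'\in\R^{j+1}$ and $\partial_{\theta'}g$ is injective. On a small product neighborhood,
$|g(\theta_1',\theta'',s)-g(\theta_2',\theta'',s)|\ge c|\theta_1'-\theta_2'|$ for some $c>0$.
On the zero set in this neighborhood, $\theta'$ is thus a Lipschitz function of $(\theta'',s)\in\R^{M-1}$. The projection of this part of the zero set to $\Theta$ is a null set. Countably many such neighborhoods cover the zeros.
\end{proof}

Whenever we apply this lemma, we reparametrize time by $t+\int_0^t\|u\|$. Trajectories with bounded weights are Lipschitz in this variable.

\begin{lem}\label{lem:stay}
Fix an initial state in $\cG$ and a control $u\in L^2$ on a compact interval. Every admissible step weight is an $L^1$ limit of step weights with values in $Q$ whose trajectories remain in $\cG$.
\end{lem}
\begin{proof}
We may assume that the interval starts at $0$ and that the given weight has values in $Q$. We change it only on $[0,h]$ and $[h,2h]$, where we make it constant. If these two values are $\theta_1/h$ and $\theta_2/h$, then as $h\to0$
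\[
x(2h)\longrightarrow\exp(-L(\theta_2))\exp(-L(\theta_1))\,x,\qquad x=x(0),
\]
locally in $C^1$ with respect to $(\theta_1,\theta_2)\in W^2$.

The limit map is a submersion at some point. To see this, change coordinates in $\R^r$ so that $x$ has orthonormal columns. Take $\theta_2=0$, and take $\theta_1$ with $\exp(-L(\theta_1))x=x\Lambda$, where $\Lambda$ is diagonal with distinct positive entries. The exponential is a diffeomorphism from symmetric to positive definite operators, so the range of the derivative is $X_x+X_{x\Lambda}$. A matrix orthogonal to this range has the form $x\Omega=x\Lambda\Omega'$ with $\Omega$ and $\Omega'$ antisymmetric. Then $\Lambda\Omega'$ is antisymmetric, which forces $\Omega'=0$.

For small $h$, the analytic map from the two values to $x(2h)$ is therefore a submersion somewhere in $W^2$. By analyticity it is a submersion on a nonempty open set $\Theta\subset Q^2$. The same holds for $x(t)$ with $t\ge2h$, since $x(t)$ is an invertible affine function of $x(2h)$. Apply Lemma \ref{lem:avoid} to $x(t)-\varphi(s)$, where $\varphi:\R^{\dim X-2}\to X$ runs through the maps covering the excluded matrices. For almost every point of $\Theta$, the trajectory lies in $\cG$ for $t\ge2h$. On $[0,2h]$ it lies in $\cG$ when $h$ is small.
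\end{proof}

We fix a representative of $u$, and call $z_e(u(t)-L(\theta)v(t))$ the \emph{velocity} of $z_e$ at time $t$ for the value $\theta\in W$.

\begin{lem}\label{lem:short}
There is a function $\ell:\cG\to(0,\infty)$, bounded away from zero on compact sets, with the following property. Call a compact interval $I$ \emph{short for $y$} if $\int_I(1+\|u\|)\,dt<\ell(y)$. Let $I$ be short for $y$, let $\tau\in I$, and consider the solution on $I$ with constant weight $\theta\in Q$ and $v(\tau)=y$. Each of the following holds for almost every $\theta$.
\begin{itemize}
\item[\textup{(i)}] The map $(e,t)\mapsto z_e(t)$, $t\in I$, is injective.
\item[\textup{(ii)}] For $t\ne\tau$, the points $z_e(t)$ avoid a given absolutely continuous curve.
\item[\textup{(iii)}] The velocity of $z_e$ at a given time in $I$ avoids a given line.
\end{itemize}
\end{lem}
\begin{proof}
We have $v(t)=y+O(\ell)$ and $\partial_\theta v(t)=O(\ell)$, uniformly in $\theta$ and locally uniformly in $y$. For small $\ell$, curves with different $e$ are thus disjoint. Moreover
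\[
\partial_\theta\big[z_e(u(t)-L(\theta)v(t))\big]q=-z_e(L(q)y)+O(\ell|q|).
\]
By \eqref{eq:rank}, for small $\ell$ this derivative and all its time averages have rank at least three. So does $\partial_\theta(z_e(t)-z_e(s))$ for $s\ne t$. Taking $s=\tau$ gives the same for $\partial_\theta z_e(t)$ when $t\ne\tau$. Lemma \ref{lem:avoid} now gives (i) and (ii) with two parameters, and (iii) with one. In (ii) we parametrize the given curve by arc length.
\end{proof}

\subsection{Separated weights}
Call a time $\tau$ \emph{regular} if there is a measurable set $S\ni\tau$, with positive measure in every interval $(\tau,\tau+\alpha)$, such that
\begin{equation}\label{eq:regular}
\frac1{t-s}\int_s^tu\longrightarrow u(\tau)\qquad\text{as }s,t\to\tau\text{ with }s<t\text{ and }[s,t]\cap S\ne\emptyset .
\end{equation}
Almost every time is regular. Indeed, by the theorems of Lebesgue, Egorov and Lusin, there are compact sets $S$ of nearly full measure on which $u$ is continuous and $h^{-1}\int_{t-h}^{t+h}\|u-u(t)\|\to0$ uniformly in $t\in S$. Every density point of such a set is regular.

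From now on a step weight has values in $Q$ and comes with a partition of its time interval into closed \emph{cells}. The interior partition points $\tau_1<\tau_2<\cdots$ are its \emph{breakpoints}, and $\theta_l,\theta_{l+1}$ are its values before and after $\tau_l$. A step weight is \emph{separated} if its trajectory from $v^0$ has two properties.
\begin{itemize}
\item[(S1)] If $z_e(s)=z_{e'}(t)$ with $s\le t$, then $e=e'$, and either $s=t$ or $[s,t]$ contains no breakpoint.
\item[(S2)] Each breakpoint $\tau_l$ is regular, and all velocities at $\tau_l$ are nonzero for every value in the segment $[\theta_l,\theta_{l+1}]$.
\end{itemize}

Let $S_l$ be the set in \eqref{eq:regular} for $\tau_l$, and put $S_l^\alpha=S_l\cap[\tau_l,\tau_l+\alpha]$. For a step weight $q$ with the same cells and with values $q_l$, define
\[
q^\alpha(t)=q_1+\sum_l\frac{|S_l^\alpha\cap[0,t]|}{|S_l^\alpha|}\,(q_{l+1}-q_l)\quad(\alpha>0),\qquad q^0=q .
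\]
For small $\alpha>0$, the weight $q^\alpha$ is Lipschitz, has values in $Q$, and is constant on every interval that misses all the sets $S_l^\alpha$. Also $\|q^\alpha-q\|_{L^1}=O(\alpha)$.

\begin{lem}\label{lem:stable}
Let $p$ be separated. There is $c_0>0$ such that, for all $q$ near $p$ with the same cells and all small $\alpha\ge0$, the pair curves of $q^\alpha$ satisfy
\begin{equation}\label{eq:sep}
\begin{aligned}
|z_e(s)-z_{e'}(t)|&\ge c_0&&\text{if }e\ne e',\\
|z_e(s)-z_e(t)|&\ge c_0(t-s)&&\text{if }s<t\text{ and }[s,t]\text{ meets some }S_l^\alpha .
\end{aligned}
\end{equation}
In particular, every such $q$ sufficiently near $p$ is separated.
\end{lem}
\begin{proof}
As $(q,\alpha)\to(p,0)$, the trajectories converge uniformly. The first inequality follows from (S1) and compactness.

Suppose that $[s,t]$ meets $S_l^\alpha$ and $t-s\le\rho$. Let $\bar q$ be the average of $q^\alpha$ over $[s,t]$. By \eqref{eq:lin} and \eqref{eq:regular},
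\[
\frac{v(t)-v(s)}{t-s}=u(\tau_l)-L(\bar q)v_p(\tau_l)+o(1)\qquad\text{as }(q,\alpha,\rho)\to(p,0,0),
\]
where $v_p$ is the trajectory of $p$. The distance from $\bar q$ to $[\theta_l,\theta_{l+1}]$ also tends to zero. For a small fixed $\rho$, (S2) gives the second inequality in this case.

For $t-s\ge\rho$, consider the compact set of pairs $(s,t)$ with $s\le\tau_l\le t$ and $t-s\ge\rho$. By (S1), the distance $|z_e(s)-z_e(t)|$ for $p$ has a positive minimum on this set. By uniform convergence and uniform continuity, a positive bound persists for $q^\alpha$ and for $s\le\tau_l+\alpha$. This proves \eqref{eq:sep}.

Finally, \eqref{eq:sep} with $\alpha=0$ implies (S1), and (S2) is an open condition.
\end{proof}

\subsection{Preserving the measurements}
Fix states $y_0,\dots,y_k$ and the corresponding stages and controls. A weight $q$ on $[0,t_k]$ is \emph{exact} if $\Phi_j(q|_{D_j})=y_j$ for all $j\le k$. Equivalently, its trajectory passes through every $y_j$ at time $t_j$.

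Let $R_j$ be the largest rank of the derivative $\Phi_j'$ on $L^1(D_j;W)$. Given a step weight $p$, an \emph{inner perturbation} is a function that is constant on each cell and vanishes on all cells containing one of $t_0,\dots,t_k$. We call $p$ \emph{correctable} if, for each $j\le k$, the derivative $\Phi_j'(p|_{D_j})$ has rank $R_j$ on the inner perturbations. This is an open condition on the values of $p$. The next lemma uses the fixed-point argument familiar from the stability of reachability; compare \cite{Sus}.

\begin{lem}\label{lem:correct}
Let $p$ be exact and correctable. There is a linear space $Y$ of inner perturbations with the following property. For every sufficiently small closed ball $B\subset Y$ centered at $0$, there is $\beta>0$ such that every continuous map $q:B\to L^1(0,t_k;W)$ with
\[
\|q(\xi)-p-\xi\|_{L^1}\le\beta\qquad\text{for all }\xi\in B
\]
takes an exact value.
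\end{lem}
\begin{proof}
Put $\Phi(q)=(\Phi_j(q|_{D_j})-y_j)_{j\le k}$ and $R=\sum_jR_j$. The rank of $\Phi'$ is at most $R$ everywhere. By correctability, there is an $R$-dimensional space $Y$ of inner perturbations on which $\Phi'(p)$ is injective. Choose a linear map $\Pi$ with values in $Y$ such that $\Pi\Phi'(p)$ is the identity on $Y$.

Near $p$, the map $\Pi\Phi$ is a submersion, and its zero set is a connected $C^1$ graph. Since the rank is maximal, the tangent spaces of this graph are $\ker\Pi\Phi'=\ker\Phi'$. Hence $\Phi$ is constant on the graph. Near $p$, the equation $\Pi\Phi=0$ therefore implies $\Phi=0$.

Now $|\xi-\Pi\Phi(q(\xi))|\le o(|\xi|)+C\beta$. If first $B$ and then $\beta$ are small, $\xi\mapsto\xi-\Pi\Phi(q(\xi))$ maps $B$ into itself. Brouwer's theorem gives a fixed point $\xi$, and $q(\xi)$ is exact.
\end{proof}

\subsection{Construction of the kernel}
\begin{proof}[Proof of Theorem \ref{thm:real}]
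By induction on $k$, we construct states $y_k\in\cG$ satisfying \eqref{eq:imitate}, together with a separated, exact and correctable step weight on $[0,t_k]$. Its last cell will begin at a breakpoint and be short for $y_k$. Assume this has been done up to $k-1$; for $k=1$ there is nothing to assume. The strategy announces $D_k$ and $u|_{D_k}$, and the opponent answers with $p_k^*$ and $\eta_k$.

\emph{Step 1: a reference weight and a partition.}
Lemma \ref{lem:stay} gives a step weight $\hat p$ on $D_k$ whose trajectory from $y_{k-1}$ stays in $\cG$, with $\|\Phi_k(\hat p)-\Phi_k(p_k^*)\|<\eta_k$. We may also assume that $\Phi_k'(\hat p)$ has rank $R_k$. Indeed, by density this rank is attained at some $W$-valued step function. On the line joining that function to $\hat p$, a suitable minor is analytic and not identically zero, so an arbitrarily small move suffices.

Choose $R_k$ continuous functions, compactly supported in the interior of $D_k$, whose images under $\Phi_k'(\hat p)$ are independent. There are an open $L^1$ ball $\mathcal U$ centered at $\hat p$ and a compact set $\mathcal K\subset\cG$ such that, for all $q\in\mathcal U$ and all sufficiently fine partitions of $D_k$:
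\begin{itemize}
\item the trajectory of $q$ from $y_{k-1}$ stays in $\mathcal K$;
\item $\|\Phi_k(q)-\Phi_k(p_k^*)\|<\eta_k$;
\item the cell averages of the chosen functions vanish on the first and last cells, and their images under $\Phi_k'(q)$ are independent.
\end{itemize}
If the partition is fine enough, every cell is also short for every state in $\mathcal K$. In addition, a step weight then lies in $\mathcal U$ as soon as its values on all cells but the first are close enough to the cell averages of $\hat p$. We use such a partition, with regular interior points.

\emph{Step 2: the first cell.}
Let $\tau^+$ be the first interior point of the partition. If $k=1$, Lemma \ref{lem:short} gives a value on $[0,\tau^+]$ for which (i) holds and all velocities at $\tau^+$ are nonzero.

Let $k\ge2$. The new control may retrace the end of the old trajectory, so we also perturb the past. Let $p$ be the old weight, $[\tau^-,t_{k-1}]$ its last cell, and $\theta_{\rm old}$ its value there. By (S1), the points $z_e(y_{k-1})$ lie on none of the pair curves over $[0,\tau^-]$. Refine the partition so that $\tau^+$ is very close to $t_{k-1}$. Then $I=[\tau^-,\tau^+]$ is short for $y_{k-1}$. Moreover, for all values in $Q$, the new arcs over $[t_{k-1},\tau^+]$ stay a fixed positive distance from the curves over $[0,\tau^-]$.

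Apply Lemma \ref{lem:short} on $I$ to the solution with $v(t_{k-1})=y_{k-1}$. It gives values $\theta$, arbitrarily near $\theta_{\rm old}$, for which (i) holds on $I$ and all velocities at $\tau^+$ are nonzero. Next apply Lemma \ref{lem:correct} on $[0,t_{k-1}]$ to
\[
q(\xi)=p+\xi+(\theta-\theta_{\rm old})\chi_{[\tau^-,t_{k-1}]} .
\]
We obtain an exact step weight, as close to $p$ as we wish, whose last value is $\theta$. It is still correctable, and it is separated by Lemma \ref{lem:stable}. Prolong its last cell to $I$. By exactness, its trajectory on $I$ is the solution just considered. Property (i) and the positive distance above show that the prolonged weight is separated on $[0,\tau^+]$.

\emph{Step 3: the remaining cells.}
Suppose that the weight is separated on $[0,\tau]$, that (i) holds on its last cell, and that the incoming velocities at $\tau$ are nonzero. Let $[\tau,\tau']$ be the next cell. By Step 1, $v(\tau)\in\mathcal K$, so this cell is short for $v(\tau)$. Lemma \ref{lem:short} gives a value, as close as required to the cell average of $\hat p$, such that:
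\begin{itemize}
\item (i) holds on $[\tau,\tau']$;
\item for $t\in(\tau,\tau']$, the points $z_e(t)$ avoid all pair curves over $[0,\tau]$;
\item each outgoing velocity at $\tau$ avoids the line spanned by the corresponding incoming velocity;
\item all velocities at $\tau'$ are nonzero.
\end{itemize}
The third property gives (S2) at the new breakpoint $\tau$. The first two give (S1) whenever $t>\tau$. For $t\le\tau$, the only new requirement is $z_e(s)\ne z_e(\tau)$ for $s<\tau$. It follows from the previous (S1) and from (i) on the previous cell.

We continue until $t_k$ and set $y_k=v(t_k)$. The restriction of the weight to $D_k$ lies in $\mathcal U$, so Step 1 gives the remaining assertions of the induction.

\emph{Step 4: extension and smoothing.}
After at most $n$ stages, we have a control $u$ and a separated, exact and correctable step weight $p$ on $[0,T]$. Choose $B$ and $\beta$ as in Lemma \ref{lem:correct}, with $B$ so small that Lemma \ref{lem:stable} applies to all $p+\xi$, $\xi\in B$. Fix a small $\alpha>0$ such that $q_\xi:=(p+\xi)^\alpha$ satisfies \eqref{eq:sep} and $\|q_\xi-p-\xi\|_{L^1}\le\beta/2$ for all $\xi\in B$. Write $q_{\xi,e}$ for the entries of $q_\xi$ and $z_{\xi,e}$ for its pair curves. By \eqref{eq:sep} and the properties of $q^\alpha$, there is $C$, independent of $\xi$, with
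\[
|q_{\xi,e}(s)-q_{\xi,e'}(t)|\le C\,|z_{\xi,e}(s)-z_{\xi,e'}(t)|\qquad\text{for all }e,e',s,t .
\]
McShane's formula \cite{McS},
\[
\psi_\xi(z)=\min\Big\{b,\ \min_{e,t}\big(q_{\xi,e}(t)+C|z-z_{\xi,e}(t)|\big)\Big\},
\]
thus defines a $C$-Lipschitz function with values in $[-a,b]$ and $\psi_\xi(z_{\xi,e}(t))=q_{\xi,e}(t)$. It is invariant under $\iota$ and depends continuously on $\xi$ in the uniform norm.

By \eqref{eq:sep}, all these curves lie in the set $\{|z-\iota z|\ge c_0\}$. Take a smooth $\iota$-invariant cutoff $0\le\zeta\le1$ that equals one on this set and vanishes where $|z-\iota z|\le c_0/2$. Let $\psi_{\xi,h}$ be the convolution of $\psi_\xi$ with a nonnegative radial mollifier of radius $h$, and let $\psi_{\xi,0}=\psi_\xi$. Define
\[
P_{\xi,h}(v,w)=\bar p+\zeta(z)\big(\psi_{\xi,h}(z)-\bar p\big),\qquad z=(\pi v,\pi w)\ \text{ or }\ z=\pi v-\pi w,
\]
according to the case. These kernels belong to $\cP$, equal $\bar p$ near the diagonal, and are smooth for $h>0$. They have a common Lipschitz constant, and $|P_{\xi,h}-P_{\xi,0}|\le Ch$.

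Solve \eqref{eq:model} with $P_{\xi,h}$ and the fixed control $u$, and let $q(\xi)$ be the weight along the solution. For $h=0$, uniqueness gives $q(\xi)=q_\xi$. By Gronwall's inequality, $q(\xi)$ is continuous in $\xi$, and $\|q(\xi)-q_\xi\|_{L^1}\le\beta/2$ on $B$ for a small $h>0$. Lemma \ref{lem:correct} gives $\xi$ for which $q(\xi)$ is exact.

With $P=P_{\xi,h}$ and the control $u$, the solution therefore passes through every $y_k$ at time $t_k$. By induction on $k$, the strategy applied to this kernel measures exactly these states and issues exactly this control.
\end{proof}

\section{The optimal number of updates}\label{sec:opt}
It remains to divide the energy among the stages. Let
\[
\omega_k=\frac{2\cdot3^{n-k}}{3^n-1},\qquad k=1,\dots,n .
\]
Then $\sum_k\omega_k=1$, $\omega_1\ge2/3$ and $\sum_kk\omega_k=\frac32-\frac n{3^n-1}$. The last identity shows that the constant in \eqref{eq:gamma} is
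$\gamma_n=\frac29\prod_k\omega_k^{-\omega_k}$.
For positive $K$ and $A_k$, the recursion $s_0=\sigma_0$, $s_k=2K\mu s_{k-1}^3/(9A_k)$ consequently gives
\begin{equation}\label{eq:rec}
s_n^2=\sigma_0^2\bigg(\frac{K\gamma_n\mu\sigma_0^2}{\prod_k(A_k/\omega_k)^{\omega_k}}\bigg)^{3^n-1}.
\end{equation}
Algorithm \ref{alg} spends approximately the fraction $\omega_k$ of the energy on stage $k$. Its update times can be computed offline.

\begin{algorithm}[ht]
\caption{Cubic variance reduction}\label{alg}
\begin{algorithmic}
\STATE 0. Set $s_0=\sigma_0$, $t_0=0$, $E'=(1-2\varepsilon)E$ and $K=(1-2\varepsilon)/(1-4\varepsilon)$.
\FOR{$k=1,\dots,n$}
\STATE i. Measure $y=v(t_{k-1})$ and set $h_k=4s_{k-1}^2/(3\omega_kE')$.
\STATE ii. Apply the control \eqref{eq:ctrl}, with $h=h_k$, on $[t_{k-1},t_{k-1}+h_k]$.
\STATE iii. Set $s_k=K\mu h_ks_{k-1}/6$ and, if $k<n$, set $t_k=t_{k-1}+h_k$.
\ENDFOR
\STATE 1. Apply $u=0$ until $t_n=T$.
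\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $n\ge1$ and $E,T>0$, and let $\varepsilon$ and $\gamma_n$ be given by \eqref{eq:gamma}.
\begin{itemize}
\item[\textup{(a)}] Under \textup{(H)},
\[
\cV_n(E)\ge e^{2aT}\sigma_0^2\Big(\frac{\gamma_n\varepsilon}{1+2\varepsilon}\Big)^{3^n-1}.
\]
The bound remains true if $\cP$ is restricted to $C^\infty$ kernels equal to $\bar p$ near the diagonal. Under \textup{(H$'$)}, these kernels may also be required to be translation invariant.
\item[\textup{(b)}] For all $N\ge2$ and $d\ge1$, if $\varepsilon\le1/10$ and $T\ge3\sigma_0^2/E$, then Algorithm \ref{alg} uses energy at most $E$ and guarantees
\[
\sigma^2(v(T))\le e^{2aT}\sigma_0^2\Big(\frac{\gamma_n\varepsilon}{1-4\varepsilon}\Big)^{3^n-1}
\]
for every admissible weight and every initial state with variance at most $\sigma_0^2$. In particular, $\cV_n(E)$ obeys the same bound.
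\end{itemize}
\end{thm}
\begin{proof}
(a) Fix a strategy and $\eta\in(0,1)$. Let the opponent answer with the weight of Proposition \ref{prop:low} and the tolerance $\eta_k=\eta\Psi(\sigma_{k-1},E_k)$. Its answer when $\sigma_{k-1}=0$ may be arbitrary, since that case will not occur. Theorem \ref{thm:real} gives a kernel of the stated kind for which, by induction,
\begin{equation}\label{eq:path}
\sigma_k\ge(1-\eta)\,e^{a(t_k-t_{k-1})}\,\Psi(\sigma_{k-1},E_k)>0
\end{equation}
at every stage. The strategy respects its budget for this kernel, so $\sum_kE_k\le E$. If it uses fewer than $n$ stages, put $E_k=0$ for the remaining indices.

Define $s_0=\sigma_0$ and $s_k=(1-\eta)\Psi(s_{k-1},E_k)$. Since $\Psi(s,E)/s$ is nondecreasing in $s$, \eqref{eq:path} gives $\sigma_k\ge e^{at_k}s_k$ at every stage. Since $s_k\le s_{k-1}/6$, we obtain $\sigma(v(T))\ge e^{aT}s_n$.

Formula \eqref{eq:rec} applies with $K=1-\eta$ and $A_k=E_k+\frac43\mu s_{k-1}^2$. The weighted arithmetic--geometric mean inequality gives
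\[
\prod_k(A_k/\omega_k)^{\omega_k}\le\sum_kA_k\le E+\frac43\cdot\frac{36}{35}\,\mu\sigma_0^2\le(1+2\varepsilon)E .
\]
Insert this in \eqref{eq:rec} and let $\eta\to0$.

(b) Put $\varepsilon'=\varepsilon/(1-2\varepsilon)\le1/8$, so that $K=1/(1-2\varepsilon')\le4/3$. Since $\omega_1\ge2/3$,
\[
\mu h_1\le2\varepsilon'\le\frac14,\qquad h_1\le\frac{5\sigma_0^2}{2E}.
\]
If $h_k\le h_1$, then $s_k\le s_{k-1}/18$ and $h_{k+1}=3h_k(s_k/s_{k-1})^2\le h_k/108$. These inequalities therefore hold at all stages. In particular, $\sum_kh_k<3\sigma_0^2/E\le T$ and $e^{ah_k}\le e^{2\varepsilon'}\le K$.

By Lemma \ref{lem:up} and induction, the deviation after the $k$th pulse is at most $s_k$. The total energy is at most
\[
\sum_k\Big(\frac4{3h_k}+\mu\Big)s_{k-1}^2\le E'+2\mu\sigma_0^2=E .
\]
After the last pulse, the variance grows by a factor of at most $e^{2aT}$, by \eqref{eq:spec}. Formula \eqref{eq:rec} with $A_k=\omega_kE'$ completes the proof, because $K\varepsilon'=\varepsilon/(1-4\varepsilon)$.
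\end{proof}

\paragraph{Updates under a cost constraint}
We now use the cost of \cite{AHKS}, with target $0$ and penalty $\nu>0$:
\[
J=\int_0^T\big(\|v\|^2+\nu\|u\|^2\big)\,dt .
\]
By \eqref{eq:split}, both the cost and the dynamics split into a mean part and a centered part. Suppose first that $P\equiv-a$ is known and that $v(T)=0$ is required. The Euler--Lagrange equation shows that the optimal centered trajectory is $\lambda_*(t)(v^0)^\perp$, where
\[
\lambda_*(t)=\frac{\sinh(a_\nu(T-t))}{\sinh(a_\nu T)},\qquad a_\nu=\sqrt{a^2+1/\nu}.
\]
The mean solves the same problem with $a=0$. The optimal cost is
\[
J_*=\sqrt\nu\coth(T/\sqrt\nu)\,|m(v^0)|^2+\nu\big(a+a_\nu\coth(a_\nu T)\big)\sigma_0^2 .
\]
Given a budget $J_0$, let $n(\delta)$ be the least $n$ for which some strategy with at most $n$ updates guarantees $J\le J_0$ and $\|v(T)\|^2\le\delta$ for all $P\in\cP$.

\begin{cor}\label{cor:cost}
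Assume \textup{(H)}. If $J_0>J_*$, then
\[
n(\delta)=\log_3\log(1/\delta)+O(1)\qquad\text{as }\delta\to0 .
\]
The bound on the error term depends only on $a,b,\nu,T,J_0,\sigma_0$ and $|m(v^0)|$. If $J_0<J_*$, no strategy meets both requirements for small $\delta$.
\end{cor}
\begin{proof}
The constraint $J\le J_0$ bounds the energy by $J_0/\nu$. The lower bound on $n(\delta)$ thus follows from Theorem \ref{thm:main}(a) and $\gamma_n\ge2/9$.

For the upper bound, put $\eta=(J_0-J_*)/3$. We steer the mean to zero by its optimal control, which needs no further measurement. Let $\kappa=a-\dot\lambda_*/\lambda_*>0$. Fix $T'<T$, divide $[0,T']$ into intervals of length $h$, and apply $u^\perp=-\kappa(t_l)v^\perp(t_l)$ on $[t_l,t_{l+1})$. By \eqref{eq:spec}, $\|v^\perp(t)-v^\perp(t_l)\|=O(h)\,\sigma(v(t_l))$ on this interval, uniformly in $P$, $N$ and $d$. Hence $\frac d{dt}\sigma^2\le2(a-\kappa+O(h))\sigma^2$, and on $[0,T']$
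\[
\sigma(v)\le(1+O(h))\lambda_*\sigma_0,\qquad \|u^\perp\|\le(1+O(h))\kappa\lambda_*\sigma_0 .
\]
For small $h$, the cost of this phase together with the cost of the mean is at most $J_*+\eta$. Also $\sigma(v(T'))\le\sigma':=2\lambda_*(T')\sigma_0$.

On $[T',T]$, run Algorithm \ref{alg} for the centered part, with $\sigma'$ in place of $\sigma_0$ and $E=\eta/\nu$. Since $\sigma'=O(T-T')$, the hypotheses of Theorem \ref{thm:main}(b) hold when $T'$ is close to $T$. During this phase $\sigma(v)\le e^{aT}(\sigma'+\sqrt{TE})$, so its cost is at most $2\eta$ when $T'$ is close to $T$. We fix $T'$ first and then $h$, both independently of $\delta$. With $n$ further updates,
\[
\|v(T)\|^2\le e^{2aT}(\sigma')^2\,6^{-(3^n-1)},
\]
which gives the upper bound.

Finally, let $J_0<J_*$. Take a kernel in $\cP$ that equals $-a$ for $|v-w|\ge\alpha$. For every control, its trajectory is within $O(\alpha)$ of the trajectory for $P\equiv-a$. The optimal cost of the latter problem depends continuously on the prescribed final state. The two requirements are therefore incompatible for small $\alpha$ and $\delta$.
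\end{proof}

\paragraph{Riccati-based updates}
The cubic rate requires the ratio $E_k/\sigma_{k-1}^2$ to grow from stage to stage. In MdPC($\sigma^2$) \cite[Section 4]{AHKS} this ratio is bounded. On each stage, that method applies the linear-quadratic optimal control for the constant kernel $\bar p$ on $[t_{k-1},T]$, with free endpoint and initial state $y_{k-1}$.

\begin{cor}\label{cor:mdpc}
Assume \textup{(H)}, and let $G=\sqrt{\bar p^2+1/\nu}-\bar p$. If the control law of \textup{MdPC($\sigma^2$)} is combined with any deterministic triggering rule that makes at most $n$ updates, then
\[
\sup_{P\in\cP}\sigma^2(v(T))\ge e^{2aT}\sigma_0^2\Big(\frac{2\mu}{9G+12\mu}\Big)^{2n}.
\]
\end{cor}
\begin{proof}
On centered states, the value function of the linear problem is $\nu\kappa(t)\sigma^2$, where $-\dot\kappa=1/\nu-2\bar p\kappa-\kappa^2$ and $\kappa(T)=0$. Thus $0\le\kappa\le G$. The control cost on a stage is at most this value, so $E_k\le G\sigma_{k-1}^2$. Insert this in \eqref{eq:path}, multiply over the stages, and let $\eta\to0$.
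\end{proof}

\begin{remark}[Time-dependent weights and second-order dynamics]
If the supremum defining $\cV_n(E)$ is taken over all admissible weights, then \eqref{eq:path} follows directly from Proposition \ref{prop:low}. Theorem \ref{thm:main}(a) then holds for all $N\ge2$ and $d\ge1$, without (H). Part (b) is already stated for weights. It therefore also bounds the velocity variance in second-order alignment models with a symmetric kernel $P(x_i,x_j)\in[-a,b]$.
\end{remark}

\paragraph{Concluding remarks}
Under (H), the information used by MdPC permits cubic convergence in the number of updates at bounded cost, and nothing faster. The Riccati law of MdPC($\sigma^2$) cannot reach this rate by a better choice of update times alone. The lower bound relies on having no prescribed modulus of continuity for the kernel, and the upper bound relies on exact measurements and on controls limited in energy rather than amplitude. Our lower bound for fixed kernels does not cover $d=1$, $N=3$, radial kernels, kernels with a given Lipschitz constant, or randomized strategies. Remark \ref{rem:two} shows that additional structure can change the answer.

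\end{document}
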